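# Renewal Monte Carlo: Global convergence on general state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewal Monte Carlo (RMC) is a policy gradient algorithm that learns from the regenerative cycles of one trajectory. Its convergence theorem guarantees only a stationary point. In this paper, we show that with nonparametric Gibbs policies, the RMC update converges almost surely to the *globally* optimal performance on general state spaces. This holds for all Robbins–Monro learning rates and needs no realizability, coverage, or exploring starts. The logits are kept in a box, which is fixed or grows slowly. The proof rests on two facts. First, along a subsequence, the projected gradient decays faster than the norm of the parameter grows. Second, every suboptimal policy has an improving direction whose norm is only linear in the norm of its parameter. We treat Markov policies for models with transition densities or smooth dynamics, and then remove all conditions on the transition kernel by letting the policy remember the current cycle. We close with examples, one of which shows that the box cannot be dropped.

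## I. Introduction

Policy gradient methods are popular because they apply to models with continuous states. Subramanian and Mahajan [1] introduced one such method, Renewal Monte Carlo (RMC), for discounted Markov decision processes (MDPs) with a recurrent start state. Their main result [1, Theorem 1] is that unbiased estimates over regenerative cycles drive the performance gradient to zero almost surely. Similar guarantees hold for average reward [2] and for policies in a reproducing kernel Hilbert space [3]. They do not say how good the limiting performance is.

Global guarantees have since been obtained in three settings. First, for *finite* MDPs, soft-max methods converge to optimality with exact gradients [4], with sampled gradients and a log-barrier [5], and, over a finite horizon, with sampled gradients alone [6]. Second, with function approximation, near-optimality follows when the policy class is closed under improvement or approximates the relevant functions well, and the sampled states cover those of an optimal policy [4], [7], [8]. Third, on general state spaces, there are results for exact gradient flows with entropy regularization [9], [10]. To our knowledge, no earlier result gives almost sure global convergence of the ordinary sampled policy gradient on general state spaces without approximation or coverage hypotheses.

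In this paper, we prove such a result for RMC. We keep the estimators and learning rates of [1, Theorem 1] and replace stationarity by global optimality. This is impossible for arbitrary parameterizations, which may have suboptimal local maxima. We achieve it with two classes of Gibbs policies that are chosen without knowledge of the model.

- **Markov policies with Sobolev logits** (Theorem 1). Suppose the action set is finite and the transitions have a density, are given by smooth nondegenerate maps, or mix the two. With a fixed box, RMC attains the best performance among all measurable policies with logits in that box. If the model is also continuous almost everywhere, a slowly growing box yields the unrestricted optimum.
- **Policies that remember the current cycle** (Theorem 2). With a slowly growing box, RMC attains the optimum of *every* MDP with Borel states, countably many actions, bounded rewards, and a recurrent start state. General action spaces are covered when the model is continuous in the action. This is an analog of universal consistency in regression [11].

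Several ingredients are known. Optimality is deduced from the absence of improving directions, as in [7], [12], [13]. The stochastic analysis uses the Moreau envelope argument of [14]. Weighting the gradient by the norm of the point goes back to Cerami [15], and the bound on nonlinear compositions is Moser's [16]. Section IV uses the linearity of the sequence form of a strategy [17]. The new difficulty is that the parameter set is not compact and usually contains no optimal policy, so a vanishing gradient does not suffice. We overcome it by comparing the growth of the iterates with the norm of an explicit improving direction.

## II. RMC Algorithm with Gibbs Policies

Consider an MDP with Borel state space $\mathcal S$, Borel action space $\mathcal A$, start state $s_0$, rewards $R_t\in[0,1]$, and discount factor $\gamma\in(0,1)$. Write $v=1/(1-\gamma)$, $r(s,a)$ for the mean reward, and $P_af(s)=\mathbb E[f(S_{t+1})\mid S_t=s,A_t=a]$. As in [1], we assume that some time-homogeneous Markov policy is optimal from every state. This is automatic for finite $\mathcal A$.

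For a policy $\pi$, let $V_\pi$ and $Q_\pi$ be its value functions, $D_\pi=Q_\pi-V_\pi\in[-v,v]$ its advantage, and $J_\pi=V_\pi(s_0)$ its performance. Let $J^*$ be the optimal performance. The performance difference identity [12] states that
$$J_{\pi'}-J_\pi=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi'}[D_\pi(S_t,A_t)].\tag{1}$$

Let $\mathcal H$ be a separable Hilbert space of Borel functions on a set containing $\mathcal S\times\mathcal A$, with $\|\theta\|_\infty\le\kappa\|\theta\|$ for some $\kappa$. Given a probability measure $\rho$ on $\mathcal A$, the *Gibbs policy* with logits $\theta$ is
$$\pi_\theta(da\mid s)\propto e^{\theta(s,a)}\rho(da).$$
We abbreviate the subscript $\pi_\theta$ to $\theta$. The *box* $\Theta_B=\{\theta\in\mathcal H:\|\theta\|_\infty\le B\}$ is closed and convex.

The gradient and Hessian of the log-density of $\pi_\theta$ have norms at most $2\kappa$ and $\kappa^2$. So the first two derivatives of $\mathbb E_\theta R_t$ are $O((t+1)^2)$, uniformly in $\theta$. Hence $\nabla J$ is bounded and Lipschitz, say with constant $L>0$. The policy gradient theorem [18] reads
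$$\langle\nabla J_\theta,u\rangle=\sum_{t\ge0}\gamma^t\,\mathbb E_\theta[D_\theta(S_t,A_t)\,u(S_t,A_t)].\tag{2}$$

Let $\tau$ be the first return time to $s_0$. We assume that $\tau<\infty$ almost surely under each $\pi_\theta$, so that cycles end. Its mean may be infinite. Let $\mathsf R_\theta=\mathbb E_\theta\sum_{t<\tau}\gamma^tR_t$ and $\mathsf T_\theta=\mathbb E_\theta\sum_{t<\tau}\gamma^t\in[1,v]$. The renewal relationship [1, Proposition 1] gives
$$J_\theta=\frac{\mathsf R_\theta}{(1-\gamma)\mathsf T_\theta},\qquad H_\theta:=\mathsf T_\theta\nabla\mathsf R_\theta-\mathsf R_\theta\nabla\mathsf T_\theta=(1-\gamma)\mathsf T_\theta^2\,\nabla J_\theta.\tag{3}$$

Starting from any $\theta_0\in\Theta_{B_0}$, RMC performs the projected update
$$\theta_{m+1}=\big[\theta_m+\alpha_m\widehat H_m\big]_{\Theta_{B_{m+1}}}.\tag{4}$$
Let $\mathcal F_m$ be the information available before iteration $m$, and let $t_m=3+\sum_{k<m}\alpha_k$. We assume the following.

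- **(A1)** The learning rates are deterministic and positive, with $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$.
- **(A2)** $\mathbb E[\widehat H_m\mid\mathcal F_m]=H_{\theta_m}$ and $\mathbb E[\|\widehat H_m\|^2\mid\mathcal F_m]\le\sigma^2$.
- **(A3)** The sequence $B_m>0$ is deterministic and nondecreasing, and $B_m=o(\log\log t_m)$.

*Remark 1.* For constant $B_m$, (4) is the update of [1]. Condition (A2) holds for the estimator $\widehat H_m=\widehat{\mathsf T}_m\widehat\nabla\mathsf R_m-\widehat{\mathsf R}_m\widehat\nabla\mathsf T_m$ of [1, Theorem 1] when its four factors have bounded second moments. In particular, it holds for the likelihood ratio estimator of [1, Algorithm 1] with any number $N\ge1$ of cycles. There the factors are bounded, because the score is bounded and the cycle sums are discounted.

The next result reduces global convergence to a deterministic property of the policy class.

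**Proposition 1.** *Assume (A1)–(A3), and let $J^\dagger$ be an upper bound for $J_\theta$ on $\bigcup_m\Theta_{B_m}$. Suppose the following condition holds.*

**(I)** *For every $\varepsilon>0$ there is a constant $C$ such that, for all large $m$ and every $\theta\in\Theta_{B_m}$, some $u\in\mathcal H$ satisfies $\theta+u\in\Theta_{B_m}$ and*
$$\|u\|\le Ce^{CB_m}(1+\|\theta\|),\qquad J^\dagger-J_\theta\le\varepsilon+Ce^{CB_m}\langle\nabla J_\theta,u\rangle_+.$$

*Then $J_{\theta_m}\to J^\dagger$ almost surely.*

*Proof.* The function $y\mapsto J_y-L\|y-\theta_m\|^2$ is strongly concave. Let $y_m$ be its maximizer over $\Theta_{B_m}$, let $M_m\in[0,J^\dagger]$ be its maximum, and put $g_m=\|y_m-\theta_m\|$. Since $M_m\ge J_{\theta_m}$,
$$\langle\nabla J_{\theta_m},y_m-\theta_m\rangle\ge J_{y_m}-J_{\theta_m}-\tfrac L2g_m^2\ge\tfrac L2g_m^2.$$
Since $y_m\in\Theta_{B_{m+1}}$ and projections are nonexpansive,
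$$M_{m+1}\ge J_{y_m}-L\|y_m-\theta_m-\alpha_m\widehat H_m\|^2.$$
Expanding the square and using (3) and (A2), we get
$$\mathbb E[M_{m+1}\mid\mathcal F_m]\ge M_m+(1-\gamma)L^2\alpha_mg_m^2-L\sigma^2\alpha_m^2.$$
Thus $M_m+L\sigma^2\sum_{k<m}\alpha_k^2$ is a bounded submartingale. So $M_m$ converges almost surely to some $M_\infty\le J^\dagger$, and $\sum\alpha_m\mathbb Eg_m^2<\infty$. By comparison with an integral, $\sum\alpha_m/(t_m\log t_m)=\infty$. Therefore
$$\mathbb Eg_m^2\le\frac1{t_m\log t_m}\quad\text{for infinitely many }m.\tag{5}$$

Next we bound the iterates. By (2) and (3), $\langle H_\theta,\theta\rangle\le v^3\|\theta\|_\infty$. Every box contains $0$, so
$$\mathbb E\|\theta_{m+1}\|^2\le\mathbb E\|\theta_m\|^2+2v^3\alpha_mB_m+\sigma^2\alpha_m^2.$$
Also $Lg_m^2\le v$. Hence, for some constant $C'$,
$$\mathbb E(1+\|y_m\|)^2\le C'(1+B_m)\,t_m.\tag{6}$$

Apply (I) at $y_m$. The optimality of $y_m$ gives $\langle\nabla J_{y_m},u\rangle\le2Lg_m\|u\|$. Therefore
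$$J^\dagger-M_m\le\varepsilon+Lg_m^2+2LC^2e^{2CB_m}g_m(1+\|y_m\|).$$
Take expectations along the indices in (5). By (6) and the Cauchy–Schwarz inequality, the last term contributes
$$O\Big(e^{2CB_m}\sqrt{(1+B_m)/\log t_m}\Big),$$
which tends to zero by (A3). So $\mathbb E[J^\dagger-M_\infty]\le\varepsilon$ for every $\varepsilon$, and $M_\infty=J^\dagger$ almost surely.

Finally, $M_m\le J_{y_m}\le J^\dagger$ and $Lg_m^2=J_{y_m}-M_m$. Thus $J_{y_m}\to J^\dagger$ and $g_m\to0$. Since $J$ is Lipschitz, $J_{\theta_m}\to J^\dagger$. ∎

*Remark 2.* The powers of $t_m$ in (5) and (6) cancel exactly. The argument therefore needs the bound on $\|u\|$ in (I) to be linear in $\|\theta\|$.

## III. RMC for Markov Policies

In this section, $\mathcal A$ is finite, $\rho$ is uniform, and $\mathcal S$ is a Borel subset of $(0,1)^n$. A Euclidean state space is brought to this form by a diffeomorphism, and any Borel space by a Borel embedding.

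Fix an integer $\ell>n/2$. Let $\mathcal W$ be the Sobolev space $W^{\ell,2}((0,1)^n)$ with any equivalent Hilbert norm, for example that of a Matérn kernel. Its elements are continuous on the closed cube. We take $\mathcal H=\mathcal W^{\mathcal A}$.

Let $J_B^*$ be the supremum of the performance of Gibbs policies over *all measurable* logits with values in $[-B,B]$. Giving logit $B$ to an optimal action and $-B$ to the others, we get from (1) that
$$0\le J^*-J_B^*\le v^2|\mathcal A|e^{-2B}.\tag{7}$$

### A. Regular models

Let $\mu=\sum_{t\ge0}2^{-t-1}\mu_t$, where $\mu_t$ is the law of $S_t$ under uniformly random actions. This measure is used only in the analysis. Since $\mu_tP_a\le|\mathcal A|\mu_{t+1}$, every policy $\pi$ satisfies
$$\mu P_a\le2|\mathcal A|\,\mu,\qquad\mathbb P_\pi(S_t\in\cdot)\le2(2|\mathcal A|)^t\mu.\tag{8}$$

We call the model *regular* if for every $\delta>0$ there exist

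- a Borel set $G\subset\mathcal S$ with $\mu(G)\ge1-\delta$,
- functions $\tilde r_a\in\mathcal W$, and
- linear maps $\tilde P_a:\mathcal W\to\mathcal W$, bounded both for the Sobolev norm and for the supremum norm,

such that for all $s\in G$, $a\in\mathcal A$, and $f\in\mathcal W$,
$$|r(s,a)-\tilde r_a(s)|\le\delta,\qquad|P_af(s)-\tilde P_af(s)|\le\delta\|f\|_\infty.\tag{9}$$
The model is *strongly regular* if $G$ can be taken relatively open in $\mathcal S$. The norms of $\tilde r_a$ and $\tilde P_a$ may grow arbitrarily fast as $\delta\to0$.

**Proposition 2.** *Let $U\subset(0,1)^n$ be open with $\mu(U)=1$. Suppose that for $s\in\mathcal S\cap U$,*
$$P_af(s)=\int p_a(s,y)f(y)\,\nu(dy)+q_a(s)\,\mathbb E\big[f(F_a(s,\xi))\big],$$
*where either term may be absent and:*

1. *$\nu$ is a $\sigma$-finite measure, and $p_a,q_a\ge0$ are Borel functions;*
2. *$\xi$ is a random vector in $\mathbb R^{n'}$ with an arbitrary law;*
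3. *$F_a:U\times\mathbb R^{n'}\to(0,1)^n$ is smooth, with $\det\partial_sF_a\ne0$.*

*Then the model is regular. It is strongly regular if $\Psi(s)=(r(s,a),q_a(s),p_a(s,\cdot))_{a\in\mathcal A}$, viewed as a map into $(\mathbb R^2\times L^1(\nu))^{\mathcal A}$, is continuous at $\mu$-almost every point.*

*Proof.* The map $\Psi$ is Borel with values in a separable Banach space, on which we use the maximum of the component norms. By Lusin's theorem, there is a compact $\Gamma\subset\mathcal S\cap U$ with $\mu(\Gamma)\ge1-\delta$ such that $\Psi|_\Gamma$ is continuous. A partition of unity gives a finite sum $\tilde\Psi=\sum_i\varphi_i\Psi(s_i)$, with $\varphi_i\in C_c^\infty(U)$, such that $\|\Psi-\tilde\Psi\|<\delta$ on $\Gamma$.

Write $\tilde\Psi=(\tilde r_a,\tilde q_a,\tilde p_a)_a$. Choose $b$ with $\mathbb P(|\xi|>b)\le\delta$, and put
$$\tilde P_af(s)=\int\tilde p_a(s,y)f(y)\,\nu(dy)+\tilde q_a(s)\,\mathbb E\big[f(F_a(s,\xi))\mathbf 1_{\{|\xi|\le b\}}\big].$$
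Both terms are bounded for the supremum norm. The first is a bounded finite rank operator on $\mathcal W$.

For the second term, compactness lets us cover the support of $\tilde q_a$ by finitely many balls on which all the maps $F_a(\cdot,w)$, $|w|\le b$, are injective, have uniformly bounded derivatives up to order $\ell$, and have Jacobian determinants bounded away from zero. The chain rule and a change of variables then show that this term is bounded on $\mathcal W$.

Wherever $\|\Psi-\tilde\Psi\|<\delta$, (9) holds with $3\delta$ in place of $\delta$. This proves regularity. Under the continuity hypothesis, choose $\Gamma$ inside the set of continuity points. The strict inequality then persists on a relatively open neighborhood of $\Gamma$. ∎

### B. Approximation of the advantage function

We use Moser's estimate [16], a consequence of the Gagliardo–Nirenberg inequalities. If $F:\mathbb R^j\to\mathbb R$ is smooth and $f\in\mathcal W^j$ takes values in $[-b,b]^j$, then
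$$\|F\circ f\|\le C(1+b)^\ell\,\|F\|_{C^\ell([-b,b]^j)}\,(1+\|f\|),\tag{10}$$
where $C$ depends only on $j$ and $\mathcal W$.

Consider a family $f_\theta\in\mathcal W$ indexed by $B>0$ and $\theta\in\Theta_B$. We call it *controlled* if, for some $C$ independent of $B$ and $\theta$,
$$\|f_\theta\|_\infty\le C(1+B)^C,\qquad\|f_\theta\|\le C(1+B)^C(1+\|\theta\|).$$
Fixed elements of $\mathcal W$, the constant $B$, and the logits $\theta(\cdot,a)$ are controlled. The operators $\tilde P_a$ preserve controlled families. By (10), so does composition with any fixed smooth function of several variables that grows at most polynomially together with its derivatives. This includes sums, products, and the soft-max function.

**Lemma 1.** *Let the model be regular and let $\delta>0$. There are a Borel set $G$ with $\mu(G)\ge1-\delta$ and controlled families $\tilde D_\theta(\cdot,a)$ such that $|D_\theta-\tilde D_\theta|\le\delta$ on $G\times\mathcal A$ for all $\theta$. If the model is strongly regular, $G$ can be taken relatively open.*

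*Proof.* Put $Q^0_\theta=0$, $V^k_\theta=\sum_a\pi_\theta(a\mid\cdot)Q^k_\theta(\cdot,a)$, and $Q_\theta^{k+1}(\cdot,a)=r(\cdot,a)+\gamma P_aV_\theta^k$. Then $|Q_\theta-Q^k_\theta|\le v\gamma^k$, and $D_\theta=Q_\theta-\sum_a\pi_\theta Q_\theta$. So it suffices to prove the statement with $Q^k_\theta$ in place of $D_\theta$, for every $k$ and $\delta$. We use induction on $k$. The case $k=0$ is trivial.

Fix $\eta>0$. Let $(G_1,\tilde Q_\theta)$ be given by the induction hypothesis and $(G_2,\tilde r_a,\tilde P_a)$ by regularity, both with accuracy $\eta$. Let $\psi:\mathbb R\to[-2v,2v]$ be smooth and 1-Lipschitz, with bounded derivatives, and equal to the identity on $[0,v]$. The families
$$\tilde V_\theta=\psi\Big(\sum_a\pi_\theta\tilde Q_\theta\Big),\qquad\tilde Q'_\theta(\cdot,a)=\tilde r_a+\gamma\tilde P_a\tilde V_\theta$$
are controlled. The error $|V^k_\theta-\tilde V_\theta|$ is at most $\eta$ on $G_1$ and at most $3v$ elsewhere. Hence, for $s\in G_2$,
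$$|Q_\theta^{k+1}(s,a)-\tilde Q'_\theta(s,a)|\le(2+2v)\eta+3v\,P_af(s)\tag{11}$$
for any bounded Borel $f\ge\mathbf 1_{\mathcal S\setminus G_1}$.

In the regular case, take $f=\mathbf 1_{\mathcal S\setminus G_1}$. In the strongly regular case, take a smooth $f$ with values in $[0,1]$ that equals one on $\mathcal S\setminus G_1$ and vanishes on a compact subset of $G_1$ of measure at least $1-2\eta$. In both cases $\int f\,d\mu\le2\eta$. By (8) and Markov's inequality, the set
$$G'=G_2\cap\{P_af<\sqrt\eta\text{ for all }a\}$$
has measure at least $1-\eta-4|\mathcal A|^2\sqrt\eta$.

In the regular case, let $G=G'$. In the strongly regular case, let
$$G=G_2\cap\{\tilde P_af<\sqrt\eta+\eta\text{ for all }a\},$$
which is relatively open and contains $G'$. In both cases $P_af\le\sqrt\eta+2\eta$ on $G$. Taking $\eta$ small in (11) completes the induction. ∎

### C. Global convergence

**Theorem 1.** *Assume (A1)–(A3), and let $\{\theta_m\}$ be generated by (4).*

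1. *If the model is regular and $B_m\equiv B$, then $J_{\theta_m}\to J_B^*$ almost surely.*
2. *If the model is strongly regular and $B_m\to\infty$, then $J_{\theta_m}\to J^*$ almost surely.*

*Proof.* We verify condition (I). Fix $\delta>0$ and an integer $K\ge1$, and take $G$ and $\tilde D_\theta$ from Lemma 1.

In case 1, let $\chi\equiv1$. In case 2, let $\chi$ be smooth, with values in $[0,1]$, zero on $\mathcal S\setminus G$, and such that $\mu(\chi=1)\ge1-2\delta$. In both cases $G_0=G\cap\{\chi=1\}$ has measure at least $1-2\delta$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,\delta]$, and one on $[2\delta,\infty)$.

*The direction.* For $\theta\in\Theta_B$, define
$$u=\chi\cdot\big[\zeta(\tilde D_\theta)(B-\theta)-\zeta(-\tilde D_\theta)(B+\theta)\big].$$
Each logit moves some or all of the way toward $B$ or toward $-B$, so $\theta+u\in\Theta_B$. The family $u$ is controlled, so it obeys the norm bound in (I). Moreover:

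- On $G\times\mathcal A$, we have $D_\theta u\ge0$.
- On $G_0\times\mathcal A$, we have $u=B-\theta$ where $D_\theta\ge3\delta$, and $u=-B-\theta$ where $D_\theta\le-3\delta$.

Put $\phi(s)=\sum_a\pi_\theta(a\mid s)D_\theta(s,a)u(s,a)$ and $\beta=|\mathcal A|e^{2B}$, so that $\pi_\theta\ge1/\beta$.

*Comparison at one state.* Let $\pi^\circ$ be a Gibbs policy with measurable logits $\theta^\circ$ in $[-B,B]$. After adding a function of the state, we may assume $\max_a\theta^\circ(s,a)=B$. Then $Z^\circ=\sum_ae^{\theta^\circ}\ge e^B$. Since $\sum_ae^\theta D_\theta=0$,
$$\sum_a\pi^\circ D_\theta=\sum_aD_\theta\,\frac{e^{\theta^\circ}-e^\theta}{Z^\circ}.$$
Each fraction has absolute value at most one, and equals $\theta^\circ-\theta$ times a number in $[0,1]$. Separating the terms with $|D_\theta|<3\delta$, we get on $G_0$ that
$$\sum_a\pi^\circ D_\theta\le3|\mathcal A|\delta+\sum_aD_\theta u\le3|\mathcal A|\delta+\beta\phi.\tag{12}$$

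*Comparison of performance.* By (8), the expected discounted time that any policy spends in a set of $\mu$-measure at most $\delta$ is at most
$$\omega(\delta)=\sum_{t\ge0}\gamma^t\min\{1,2(2|\mathcal A|)^t\delta\}.$$
This tends to zero with $\delta$. Also, $\mathbb P_{\pi^\circ}(S_t\in\cdot)\le\beta^t\,\mathbb P_\theta(S_t\in\cdot)$. In (1), use (12) when $t<K$ and $S_t\in G_0$, and use $D_\theta\le v$ otherwise. Taking the supremum over $\theta^\circ$ gives
$$J_B^*-J_\theta\le v^2\gamma^K+v\,\omega(2\delta)+3v|\mathcal A|\delta+\beta^K\sum_{t\ge0}\gamma^t\,\mathbb E_\theta[\phi(S_t)_+].\tag{13}$$

In case 1, $\phi\ge0$ on $G$ and $\phi\ge-2Bv$ elsewhere. By (2), the last sum in (13) is at most $\langle\nabla J_\theta,u\rangle+2Bv\,\omega(\delta)$. Since $B$ is fixed, choosing first $K$ large and then $\delta$ small gives (I) with $J^\dagger=J_B^*$.

In case 2, $\phi\ge0$ on all of $\mathcal S$, so the last sum equals $\langle\nabla J_\theta,u\rangle$. The first three terms of (13) do not depend on $B$, so $K$ and $\delta$ can be chosen independently of $B$. Together with (7), this gives (I) with $J^\dagger=J^*$.

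In both cases, Proposition 1 completes the proof. ∎

*Remark 3.* Take $n=\ell=1$, $\|f\|^2=f(0)^2+\int(f')^2$, $\theta_0=0$, and the likelihood ratio estimator. The reproducing kernel is $1+\min\{x,y\}$. Linear interpolation at the visited states and the two endpoints is an orthogonal projection that preserves the box. Hence all iterates are piecewise linear, and each projection in (4) is a finite quadratic program.

## IV. RMC for Arbitrary Transition Kernels

We now drop regularity and return to Borel $\mathcal S$ and $\mathcal A$. We ask only that the reference measure $\rho$ not exclude good actions.

**(A4)** For every $\varepsilon>0$, some Markov policy with a density with respect to $\rho$ has performance at least $J^*-\varepsilon$.

This is automatic if $\mathcal A$ is countable and $\rho$ charges every action. It also holds if $\rho$ has full support and $r(s,a)$ and $P_af(s)$ are continuous in $a$ for each bounded Borel $f$. In that case, condition $\rho$ on the nonempty open set $\{a:Q^*(s,a)>V^*(s)-\varepsilon/v\}$ and apply (1).

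Let $X=\{0,1\}^{\mathbb N}$ carry the fair coin measure $dx$. Identify $\mathcal S$ with a Borel subset of $X$. Fix a Borel map $X\to\mathcal A$ that sends $dx$ to $\rho$, and regard $x\in X$ as the action.

When $k$ steps have elapsed since the last renewal, take as state the history of the current cycle,
$$h_k=(s_0,x_0,\dots,x_{k-1},s_k)\in X^{2k+1}.$$
It is reset to $(s_0)$ at each renewal. This is again an MDP, with the same renewal times and the same optimal performance. A logit is now a sequence $\theta=(\theta^k)_{k\ge0}$ with $\theta^k:X^{2k+2}\to\mathbb R$.

For continuous $f$ on $X^j$, let $E_if$ be its conditional expectation given the first $i$ bits of each coordinate, and define
$$|f|_*^2=\|f\|_{L^2}^2+\sum_{i\ge0}2^{i^2}\|f-E_if\|_{L^2}^2.$$
We have $\|E_{i+1}f-E_if\|_\infty\le2^{j(i+1)/2-i^2/2}|f|_*$. Summing over $i$ gives $\|f\|_\infty\le c_j|f|_*$ for some $c_j\ge1$. Let $\mathcal H$ consist of the sequences of continuous functions with
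$$\|\theta\|^2=\sum_{k\ge0}c_{2k+2}^2\,|\theta^k|_*^2<\infty.$$
This is a separable Hilbert space with $\|\theta\|_\infty\le\|\theta\|$. It is a multiresolution tile coding of the history. We use three properties of $|\cdot|_*$.

- **(P1)** Functions of finitely many bits have finite norm.
- **(P2)** Adding a dummy coordinate or integrating out a coordinate does not increase the norm, because these operations commute with $E_i$.
- **(P3)** If $F$ is bounded and Lipschitz on a rectangle containing the range of $f=(f_1,\dots,f_d)$, then $|F\circ f|_*\le\|F\|_\infty+\operatorname{Lip}(F)\sum_l|f_l|_*$. This follows from $\|F(f)-E_iF(f)\|_{L^2}\le\|F(f)-F(E_if)\|_{L^2}$.

**Theorem 2.** *Assume (A1)–(A4) and $B_m\to\infty$. For the above policy class, the sequence generated by (4) satisfies $J_{\theta_m}\to J^*$ almost surely.*

*Proof.* We verify (I) with $J^\dagger=J^*$.

*The comparator.* By (A4), there is an $\varepsilon$-optimal Markov policy with a density $p(x\mid s)$. Let $\Lambda$ be its discounted state occupation measure. Approximate $p$ in $L^1(\Lambda\otimes dx)$ by a positive function $e^{\theta^\circ(s,x)}$ of finitely many bits. Dividing by $Z^\circ(s)=\int e^{\theta^\circ(s,x)}dx$ at most doubles the error. By (1), we can therefore arrange that $\pi^\circ=e^{\theta^\circ}/Z^\circ$ has performance $J^\circ\ge J^*-2\varepsilon$.

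*The direction.* Choose $K\ge1$ with $v^3\gamma^K\le\varepsilon$. Let $m$ be so large that $B=B_m\ge\|\theta^\circ\|_\infty$. For $\theta\in\Theta_B$, put
$$Z_k(h_k)=\int e^{\theta^k(h_k,x)}dx,\qquad w_k(h_k)=\prod_{j<k}\frac{\pi^\circ(x_j\mid s_j)}{\pi_\theta(x_j\mid h_j)}.$$
Let $u^k=0$ for $k\ge K$. For $k<K$, let
$$u^k(h_k,x)=e^{-4BK}\,w_k(h_k)\,\frac{Z_k(h_k)}{Z^\circ(s_k)}\Big(e^{\theta^\circ(s_k,x)-\theta^k(h_k,x)}-1\Big).$$
We have $w_k\le e^{4Bk}$ and $Z_k/Z^\circ\le e^{2B}$. Also $0\le(e^z-1)/z\le e^{2B}$ for $0<|z|\le2B$. Hence $\theta^k+u^k$ lies pointwise between $\theta^k$ and $\theta^\circ$, and so $\theta+u\in\Theta_B$.

The functions $u^k$ are built from $\theta^\circ,\theta^0,\dots,\theta^{K-1}$ by a fixed number of the operations in (P2) and (P3). All bounds and Lipschitz constants involved are at most $Ce^{CB}$. Together with (P1), this gives $\|u\|\le Ce^{CB}(1+\|\theta\|)$ for a constant $C$ that depends only on $K$ and $\theta^\circ$.

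*The improvement.* Since $\int\pi_\theta D_\theta\,dx=0$, for $k<K$ we have
$$\int\pi_\theta D_\theta u^k\,dx=e^{-4BK}w_k\int\pi^\circ D_\theta\,dx.$$
Split (2) into regenerative cycles. Their expected discounted number is $1/(1-\mathbb E_\theta\gamma^\tau)=1/((1-\gamma)\mathsf T_\theta)$. Since $w_k$ is the likelihood ratio of the history,
$$\langle\nabla J_\theta,u\rangle=\frac{e^{-4BK}}{(1-\gamma)\mathsf T_\theta}\;\mathbb E_{\pi^\circ}\sum_{k<\tau\wedge K}\gamma^kD_\theta(h_k,x_k).\tag{14}$$

Let $\mathsf R^\circ$ and $\mathsf T^\circ$ be the cycle quantities of $\pi^\circ$. Without the truncation at $K$, the expected sum in (14) telescopes to
$$\mathsf R^\circ-(1-\mathbb E_{\pi^\circ}\gamma^\tau)J_\theta=(1-\gamma)\mathsf T^\circ(J^\circ-J_\theta),$$
by the renewal relationship. The truncation changes it by at most $v^2\gamma^K$. Since $\mathsf T^\circ\ge1$ and $\mathsf T_\theta\le v$, we obtain
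$$J^*-J_\theta\le3\varepsilon+v\,e^{4BK}\langle\nabla J_\theta,u\rangle_+.$$
This is (I), and Proposition 1 applies. ∎

## V. Examples

### A. Countable models

Embed a finite or countable state space as isolated points of $(0,1)$, and let $\nu$ be counting measure. By Proposition 2, every such model with finitely many actions is strongly regular, so both parts of Theorem 1 apply.

These models include binary classification: from $s_0$, draw an input, reward the correct label, and return. For that problem, every learning rule converges arbitrarily slowly on some distribution [19, Theorem 7.2]. Hence Theorem 1(2) and Theorem 2 admit no model-independent rate in the number of samples.

### B. Dynamical systems with resets

Let the state lie in $\mathbb R^n$ and let $\mathcal A$ be finite. With probability $q_a(s)$, the next state is $f(s,a)+\xi$. Otherwise, the system resets to $s_0$. By Proposition 2, the model is regular in each of the following cases.

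1. The noise $\xi$ has a density, and $f$, $q$, and $r$ are Borel.
2. The noise has an arbitrary law, possibly degenerate, each $f(\cdot,a)$ is smooth with invertible Jacobian, and $q$ and $r$ are Borel.

In both cases, the model is strongly regular if $f$, $q$, and $r$ are continuous. For the first case, this uses the continuity of translation in $L^1$. No contraction condition such as that of [1, Proposition 3] is needed, so the dynamics may be chaotic.

### C. Failure without the box

Expressive soft-max classes are known to be insufficient for global convergence in bandits [20]. The following example shows that the same happens here: the gradient vanishes, but the limit is suboptimal.

**Proposition 3.** *Let the learning rates satisfy (A1). There are a three-state model, a space $\mathcal W$ as in Section III, and a constant $C_0$ with the following property. If $\theta_0=0$, $\widehat H_m=H_{\theta_m}$, and either $B_m\ge C_0\log t_m$ or the projection is omitted, then $\nabla J_{\theta_m}\to0$ but $\lim J_{\theta_m}<J^*$.*

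*Proof.* Take $n=1$, $\ell=2$, and $\|f\|^2=f(0)^2+f'(0)^2+\int(f'')^2$. The reproducing kernel is $k(x,y)=1+xy+x^2y/2-x^3/6$ for $x\le y$. Let the states be $s_0=1/4$, $x=1/2$, and $y=3/4$, so that $\Delta=k(x,y)-k(x,x)>0$.

There are two actions, which do not affect the transitions. From $s_0$, the system moves to $y$ with probability $p\le1/2$ and to $x$ otherwise. It then returns to $s_0$. The reward is one for action 1 at $x$ and for action 2 at $y$, and zero otherwise.

Let $\varsigma$ be the logistic function and $z=\theta(\cdot,1)-\theta(\cdot,2)$. Then
$$J_\theta=J^*\big[(1-p)\varsigma(z(x))+p\,\varsigma(-z(y))\big].$$
Without projection, $\theta_m(\cdot,1)=-\theta_m(\cdot,2)$ and $z_m=\lambda_mk(x,\cdot)-\lambda'_mk(y,\cdot)$. Here $\lambda_0=\lambda_0'=0$ and, with $c=2\gamma(1+\gamma)$,
$$\lambda_{m+1}-\lambda_m=c(1-p)\alpha_m\varsigma'(z_m(x)),\qquad\lambda'_{m+1}-\lambda'_m=cp\,\alpha_m\varsigma'(z_m(y)).$$

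We have $e^{-|z|}/4\le\varsigma'(z)\le e^{-|z|}$. So, while $\lambda'_m\le1$,
$$\lambda'_{m+1}-\lambda'_m\le Cp\,e^{-\Delta\lambda_m}(\lambda_{m+1}-\lambda_m).$$
The increments of $\lambda_m$ are bounded, so the right side sums to at most $C'p$, with $C'$ independent of $p$. For small $p>0$, induction gives $\lambda'_m\le1$ for all $m$.

It follows that the increments of $e^{k(x,x)\lambda_m}$ lie between two positive multiples of $\alpha_m$. Thus $\lambda_m\to\infty$, and $\|\theta_m\|_\infty\le C_0\log t_m$ for some $C_0$, so the boxes in the statement are never active. Both $z_m(x)$ and $z_m(y)$ tend to infinity. Therefore $\nabla J_{\theta_m}\to0$ and $J_{\theta_m}\to(1-p)J^*$. ∎

## VI. Conclusions

We have shown that, for two model-independent classes of Gibbs policies, RMC converges almost surely to the globally optimal performance on general state spaces. The estimators and learning rates are those for which [1] obtains stationarity.

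The results concern performance. We do not claim that the parameters converge in norm, since optimal logits are usually discontinuous or infinite. The results are also asymptotic, as they must be in this generality. Two questions remain open. One is whether Markov policies suffice for every measurable transition kernel. The other is the largest admissible growth of the box, which our results place between $o(\log\log t_m)$ and a constant multiple of $\log t_m$.
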